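\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\lang}[1]{\mathcal L(#1)}
\newcommand{\nsc}{\mathrm{nsc}}
\newcommand{\E}{\mathbb E}
\newcommand{\acc}{\mathit{acc}}

\title{Polynomial reduction of random nondeterministic automata\\ above transition density one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how far the number of states of random nondeterministic B\"uchi automata (NBA) and finite automata (NFA) can be reduced. We use the Tabakov--Vardi model with $n$ states, a fixed alphabet of $s\ge2$ letters, constant transition density $r$ and constant positive acceptance density. In the experiments of Clemente and Mayr, simulation-based reduction leaves about $77\%$ of the states at $s=2$, $r=1.4$, and they suggest that no method does much better.

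Asymptotically, one can do polynomially better. For every $r>1$ there are $\gamma>0$ and a randomized polynomial-time algorithm that preserves the language and, with high probability, returns an automaton with at most $n^{1-\gamma}$ states. Our $\gamma$ is very small, and the number of transitions may grow. The algorithm rests on a new technique, \emph{clustering}, which lets paths with incomparable futures share states.

Density one is the exact limit of such savings. For every $\varepsilon>0$ there is $r_\varepsilon>1$ such that for $1/s<r<r_\varepsilon$, with probability bounded away from zero, every equivalent automaton has at least $n^{1-\varepsilon}$ states.
\end{abstract}

\section{Introduction}

Verification tools and decision procedures reduce their nondeterministic automata before applying expensive operations to them. Exact minimization is PSPACE-complete \cite{JR}, and the minimal number of states cannot be approximated within a factor $o(n)$ in polynomial time unless P${}={}$PSPACE \cite{GS}. Reduction methods are therefore judged by experiment, often on the random automata of Tabakov and Vardi \cite{TV}. Such experiments compare methods with each other, but do not show how far they are from the optimum.

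Clemente and Mayr \cite{CM} combine quotienting, transition pruning and saturation, all based on lookahead simulations. On random automata over two letters their algorithm is very effective at transition density $1.8$ and above. At density $1.4$ it leaves about $77\%$ of the states at every tested size, which is hardly better than removing dead states. They state that these automata, with $100$--$1000$ states, cannot be reduced much by any method \cite[Sec.~1.3]{CM}.

We show that no such barrier exists asymptotically at any density above one, and that there is one at density one and below. Throughout, the alphabet size $s\ge2$, the transition density $r$ and the acceptance density $\alpha\in(0,1]$ are fixed, there is one initial state, and the number $n$ of states tends to infinity. All results hold for both NBA and NFA.

\subsection{Automata reduction.}

For every $r>1$ we give a randomized polynomial-time algorithm that always preserves the language and, with high probability, leaves at most $n^{1-\gamma}$ states, where $\gamma=\gamma(s,r,\alpha)>0$ (Theorem~\ref{thm:upper}). The result concerns states only, and the output may have more transitions than the input. The value of $\gamma$ is far too small to conflict with the measurements in \cite{CM}.

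The starting point is that universal states allow incomparable states to share work. If $p$ accepts $aL_1\cup b\Sigma^*$ and $p'$ accepts $a\Sigma^*\cup bL_2$, then a single state accepting $aL_1\cup bL_2$ covers the difficult part of both. Using intersections of residual languages as states is a classical idea in exact minimization \cite{KW}. The difficulty is to share throughout a cyclic automaton. A run can then change its identity at every shared state, and a later change may erase the evidence of an earlier one.

Our technique, \emph{clustering}, ensures that every change of identity leaves evidence in the input word, namely a prefix that leads to a universal state of the original automaton. It is not specific to the Tabakov--Vardi model. It applies to any automaton that is tree-like up to logarithmic depth, once a constant fraction of its states, chosen independently at random, receive transitions on all letters to a universal state (Theorem~\ref{thm:cluster}).

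Earlier rigorous work on random automata mostly concerns deterministic size. The minimal DFA of a random DFA has linear size \cite{BK}. Adding one random transition makes it superpolynomial with non-negligible probability, whereas NFA with a constant transition probability have minimal DFA of bounded size \cite{CDKN}. Closest in spirit is the result of Gruber and Holzer \cite{GH07} that random finite languages have NFA with polynomially fewer states than their minimal DFA, but with no comparable saving in transitions. That result concerns uniformly random sets of short words, for which the problem of repeated changes of identity does not arise.

\subsection{Lower bounds.}

For $1/s<r\le1$, no polynomial saving is possible. More generally, for every $\varepsilon>0$ there is $r_\varepsilon>1$ such that $n^{1-\varepsilon}$ states are needed whenever $1/s<r<r_\varepsilon$ (Theorem~\ref{thm:lower}). Hence $\gamma$ must tend to $0$ as $r$ decreases to $1$. We also show that $n^{1/2-\varepsilon}$ states are needed for $s=2$ and $1<r\le1.7$ (Theorem~\ref{thm:sqrt}). So the reduction at density $1.4$ is not explained by the languages being trivial.

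These bounds apply to all equivalent nondeterministic automata, and they hold with probability bounded away from zero. They cannot hold with high probability, since the initial state has no outgoing transition with probability $e^{-sr}+o(1)$. The first proof follows the usual rectangle (biclique cover) method; cf.~\cite{GH06}. The second is a counting argument, as in \cite{GH07}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
transition density & sufficient & necessary\\ \hline
$1/s<r\le1$ & $n$ & $n^{1-\varepsilon}$ (Thm.~\ref{thm:lower})\\
$1<r<r_\varepsilon$ & $n^{1-\gamma}$ (Thm.~\ref{thm:upper}) & $n^{1-\varepsilon}$ (Thm.~\ref{thm:lower})\\
$1<r\le1.7$, $s=2$ & $n^{1-\gamma}$ (Thm.~\ref{thm:upper}) & $n^{1/2-\varepsilon}$ (Thm.~\ref{thm:sqrt})\\
every $r>1$ & $n^{1-\gamma}$ (Thm.~\ref{thm:upper}) & --
\end{tabular}
\caption{Number of states of an equivalent automaton, for any fixed $\varepsilon>0$. Upper bounds hold with high probability, lower bounds with probability bounded away from zero.}
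\label{tab:summary}
\end{table}

\subsection*{Outline of the paper.}

Table~\ref{tab:summary} collects the results. Sec.~\ref{sec:prelim} fixes notation and the random model. Sec.~\ref{sec:cluster} develops clustering, and Sec.~\ref{sec:alg} applies it to random automata. Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Fix an alphabet $\Sigma$ with $s\ge2$ letters. An \emph{automaton} $\A=(\Sigma,Q,I,F,\delta)$, with $\delta\subseteq Q\times\Sigma\times Q$, is read either as an NFA or as an NBA. We write $\lang\A$ for its language, $\lang p$ for the language accepted from a state $p$, and $\delta(p,x)$ for the set of states to which the finite word $x$ leads from $p$. A state is \emph{universal} if it accepts every word, and \emph{live} if it accepts some nonempty word. Let $\nsc(\A)$ be the least number of states of an automaton of the same kind with language $\lang\A$. Logarithms are natural.

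The \emph{Tabakov--Vardi automaton} $\A_n$ has $n$ states and one fixed initial state $q_0$. For each letter $a$, its $a$-transitions form a uniformly random set of $\lfloor rn\rfloor$ pairs of states, and $F$ is a uniformly random set of $\lceil\alpha n\rceil$ states. These choices are independent. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} (w.o.p.) if it is $1-n^{-\omega(1)}$.

In the \emph{binomial model}, each transition is present with probability $\lfloor rn\rfloor/n^2$ and each state is accepting with probability $\lceil\alpha n\rceil/n$, independently. One obtains $\A_n$ by conditioning $s+1$ independent binomial variables to equal their means. Integer means are modes, so the condition has probability at least $(n^2+1)^{-s-1}$. Thus events that hold w.o.p.\ in the binomial model also hold w.o.p.\ for $\A_n$. In both models, any $e$ given transitions are all present with probability at most $(r/n)^e$.

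In the \emph{Poisson tree}, every node is accepting with probability $\alpha$ and has a Poisson($r$) number of $a$-children for each letter $a$, all independently. Let $Z_x$ be the number of nodes to which $x$ leads from the root. Along any fixed infinite word, these numbers form a Galton--Watson process with generating function $f(z)=e^{r(z-1)}$. Its extinction probability is $\zeta=\lim_i f^i(0)$, where $f^i$ is the $i$-th iterate. We have $\zeta=1$ iff $r\le1$; see \cite{AN}.

We compare the automaton with the tree by exploring it. To \emph{open} a state is to reveal its outgoing transitions and whether it is accepting. A state is \emph{seen} if it is a designated starting point or the target of a revealed transition. Only seen states are opened. By a union bound, w.o.p.\ no state has more than $\log n$ outgoing transitions. We stop exploring if we meet such a state, and from now on we disregard this event.

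\begin{lemma}\label{lem:couple}
In either model, suppose that at most $N$ states are starting points or have been opened, where $1\le N=o(n/\log n)$. Given everything revealed so far, the opening of a further state can be coupled with a new node of the Poisson tree so that the following holds with probability $1-O(N\log n/n)$. The two agree in acceptance and in the number of $a$-successors for every $a$, and the targets of the revealed transitions are distinct and previously unseen.
\end{lemma}
\begin{proof}
In $\A_n$, the remaining $rn-O(N\log n)$ transitions of each letter are uniformly distributed over the pairs with an unopened source. In the binomial model these pairs remain independent. So the number of $a$-successors is hypergeometric or binomial, with mean $r+O(N\log n/n)$. By the standard Poisson approximation it is within $O(N\log n/n)$ of Poisson($r$) in total variation. The targets are uniform, and $O(N\log n)$ states have been seen. The state is accepting with probability $\alpha+O(N/n)$. The letters and the acceptance are independent.
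\end{proof}

We call a failure of this coupling a \emph{fault}. When we explore from several unopened starting points, we treat them in turn and abandon each exploration at its first fault. The explorations are thereby coupled with explorations of independent Poisson trees.

For $r\le1/s$ the Poisson tree is almost surely finite, so the reachable part of $\A_n$ has size bounded in probability. We therefore consider only $r>1/s$.

\section{The Clustering Technique}\label{sec:cluster}

The \emph{$R$-ball} of a state $p$ is the set of ends of the paths of length at most $R$ from $p$. It \emph{is a tree} if these paths have pairwise distinct ends.

\begin{definition}
Let $c>0$, let $\A$ have $n$ states, and put $R=\lfloor c\log n\rfloor$. A state is \emph{regular} if its $R$-ball is a tree and meets the $R$-balls of at most $n^{0.1}$ states. The automaton is \emph{$c$-tree-like} if at most $n^{0.95}$ states are not regular.
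\end{definition}

Deleting transitions preserves this property.

\begin{definition}
Let $M$ be a set of states of $\A$, called \emph{marked}. An \emph{$M$-extension} $\A^+$ is obtained by adding an accepting state $\top$ with a loop on every letter, and adding any set of transitions into $\top$ that contains $(p,a,\top)$ for all $p\in M$ and $a\in\Sigma$.
\end{definition}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:cluster}
For all $c>0$ and $0<\eta_0<1$ there are $\gamma>0$ and a randomized polynomial-time algorithm with the following property. Let $\A$ be a $c$-tree-like automaton with $n$ states and one initial state. Let $M$ contain each state independently with the same probability $\eta\ge\eta_0$. Given $\A$, $M$ and any $M$-extension $\A^+$, the algorithm returns an automaton $\B$ with $\lang\B=\lang{\A^+}$. W.o.p., uniformly in $\A$ and $\eta$, $\B$ has at most $n^{1-\gamma}$ states.
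\end{theorem}

Choose an integer $K\ge2$ with $s(1-\eta_0)^K\le1/2$, and then an integer $d$ with $(K/\eta_0)^K2^{-d}\le1/2$. With $\rho=K(1-\eta_0)^d/\eta_0$ this gives
\begin{equation}\label{eq:gain}
s^d\rho^K\le1/2 .
\end{equation}
Put $m=\lfloor c_1\log n\rfloor$, $D=md$, $\ell=Km$ and $H=(K+1)D+1$. The constant $c_1>0$ is so small that, for large $n$,
\begin{equation}\label{eq:small}
KD\le R\qquad\text{and}\qquad s^H\,2^{Ks^d\ell}\le n^{0.01}.
\end{equation}
For small $n$ the algorithm returns $\A^+$.

\subsection{Windows and clusters}

Give each marked state an independent uniform \emph{colour} in $\{1,\dots,K\}$. Unmarked states have colour $0$. Let $\delta$ be the transition relation of $\A$. For $1\le t\le K$ define
\[
W_t(p)=\{y\in\Sigma^d\mid \delta(p,y)\text{ contains a state of colour }t\},\qquad W(p)=\bigcup_{t=1}^K W_t(p).
\]
If $y\in W(p)$, then in $\A^+$ the state $p$ accepts $yw$ for every nonempty word $w$.

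\begin{definition}
A \emph{block} is a path of length $d$ in $\A$. A block with source $p$ and label $y$ is \emph{essential} if its $d-1$ inner states are unmarked and $y\notin W(p)$. Its \emph{$t$-key} is
\[
\bigl(W_1(p),\dots,W_{t-1}(p),\;W_t(p)\cup\{y\}\bigr).
\]
\end{definition}

Intuitively, the $t$-key hides the label $y$ among words after which $p$ accepts anyway. Exchanging the block for another one with the same $t$-key either keeps the label or replaces it by a word of $W_t(p)$. The exchange preserves $W_1,\dots,W_{t-1}$, which are thus available for later exchanges.

\begin{definition}
A \emph{window} is a path that starts in a regular state and consists of $\ell$ essential blocks. We divide it into $K$ \emph{segments} of $m$ blocks each. Its \emph{signature} is $(\kappa_1,y_1,\dots,\kappa_\ell,y_\ell)$, where $y_i$ is the label of the $i$-th block and $\kappa_i$ is its $\lceil i/m\rceil$-key.

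A set of windows is a \emph{cluster} if any two of them have different signatures and the first entry in which these differ is a label.
\end{definition}

We partition the windows into clusters recursively. A prefix $\sigma=(\kappa_1,y_1,\dots,\kappa_i,y_i)$ of a signature has \emph{length} $i$. If $\sigma$ has length $\ell$, make each window with signature $\sigma$ a cluster of its own, and let $\varphi(\sigma)$ be their number. If $\sigma$ is shorter, suppose that the windows whose signatures extend $(\sigma,\kappa,y)$ have been partitioned, for all $\kappa$ and $y$. For each $\kappa$ and $j$, take the union over $y$ of the $j$-th clusters of these partitions, where they exist. This union is again a cluster. We obtain a partition of the windows whose signatures extend $\sigma$ into
\begin{equation}\label{eq:rec}
\varphi(\sigma)=\sum_\kappa\max_y\varphi(\sigma,\kappa,y)
\end{equation}
clusters. We use the partition for the empty prefix $\emptyset$, and write $[\pi]$ for the cluster of a window $\pi$.

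\subsection{The clustered automaton}

For NFA, we first add to $\A^+$ an accepting state $\acc$ without outgoing transitions, and a transition $(p,a,\acc)$ for every transition $(p,a,q)$ with $q$ accepting. This preserves the language. Let $X$ consist of the initial state $q_0$, the irregular states of $\A$, the state $\top$ and, for NFA, the state $\acc$.

We describe $\B$ as a graph whose edges are labelled by words. Its nodes are the elements of $X$ and the clusters. Each edge comes from a path of $\A^+$, called its \emph{witness}. Below, $p,p'\in X$ and $\pi,\pi'$ are windows.
\begin{enumerate}
\item[(E1)] A path from $p$ to $p'$ of length between $1$ and $H$ witnesses an edge $p\to p'$.
\item[(E2)] A path of length $D$ from $p$ to the first state of $\pi$ witnesses an edge $p\to[\pi]$.
\item[(E3)] If the last $K-1$ segments of $\pi$ are the first $K-1$ segments of $\pi'$, then the first segment of $\pi$ witnesses an edge $[\pi]\to[\pi']$.
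\item[(E4)] The window $\pi$, followed by a path to $p'$ of length between $1$ and $D+1$, witnesses an edge $[\pi]\to p'$.
\end{enumerate}
An edge carries the label of its witness. It is \emph{accepting} if the witness visits an accepting state after its first state. Runs of $\B$ start in $q_0$. For NFA they accept if they end in an accepting state of $X$. For NBA they accept if they use accepting edges infinitely often.

\begin{lemma}\label{lem:complete}
$\lang{\A^+}\subseteq\lang\B$.
\end{lemma}
\begin{proof}
Let $w\in\lang{\A^+}$. The empty word is immediate, so assume that $w$ is nonempty. If some prefix of $w$ leads to $\top$, choose an accepting run that reaches $\top$ at the earliest possible time $\tau$. Otherwise put $\tau=|w|$, which is infinite for NBA, and choose any accepting run, ending in $\acc$ for NFA. Before time $\tau$ the run stays in $\A$.

Every block of this run that ends by time $\tau-2$ is essential. Otherwise a prefix of $w$ of length at most $\tau-2$ would lead to a marked state, and one more letter would lead to $\top$ before time $\tau$.

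Cut the run at its visits to $X$. A piece of length at most $H$ witnesses an edge (E1). Consider a longer piece, from time $i$ to time $j\le\tau$, possibly with $j=\infty$. Its inner states are regular. So its subpaths of length $KD$ that start at times $i+D,i+2D,\dots$ and end by time $j-2$ are windows. There is at least one, since $j-i\ge(K+1)D+2$. If $j$ is finite, the last one ends between $2$ and $D+1$ steps before time $j$. Hence the piece is the concatenation of the witnesses of an edge (E2), a sequence of edges (E3) and, if $j$ is finite, an edge (E4). Together these edges form an accepting run of $\B$ on $w$.
\end{proof}

\begin{lemma}\label{lem:sound}
$\lang\B\subseteq\lang{\A^+}$.
\end{lemma}
\begin{proof}
Take an accepting run of $\B$ on $w$, and fix the witness and the windows used for each of its steps. At every visit to a cluster, the run enters by a window $\pi$ and leaves by a window $\pi'$. If always $\pi=\pi'$, then the witnesses concatenate to an accepting run of $\A^+$.

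Otherwise let $(\pi_0,\pi_0')$ be the first visit with two different windows. The word $u$ read before it leads in $\A^+$ from $q_0$ to the first state of $\pi_0$. Let $(\pi_1,\pi_1'),(\pi_2,\pi_2'),\dots$ be the visits that follow through consecutive edges (E3). This sequence is infinite or ends with an edge (E4). In both cases
\[
w=u\,z_1\cdots z_\ell\,w'\qquad\text{with } |z_1|=\dots=|z_\ell|=d\text{ and } w'\text{ nonempty}.
\]
Number the blocks of $\pi_j$ and of $\pi_j'$ by $jm+1,\dots,jm+\ell$. By (E3), equally numbered blocks of $\pi'_j$ and $\pi_{j+1}$ coincide. By (E3) and (E4), $z_i$ is the label of block $i$ in the last window $\pi_j'$ that has a block with this number.

Let $i$ be the least number such that, for some $j$, the signatures of $\pi_j$ and $\pi'_j$ differ at block $i$. Then $i\le\ell$, because $\pi_0\ne\pi_0'$. The labels of earlier blocks never change. Hence $uz_1\cdots z_{i-1}$ leads from $q_0$ to the source $p$ of block $i$ of $\pi_0$. We show that $z_i\in W(p)$.

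Put $t=\lceil i/m\rceil$. At a visit $j<t$, block $i$ lies in segment $t-j$. Let $p_j,y_j$ be its source and label in $\pi_j$, and let $p_{j+1},y_{j+1}$ be its source and label in $\pi_j'$. By the minimality of $i$ and the definition of a cluster, these two blocks have the same $(t-j)$-key. Therefore
\[
W_g(p_{j+1})=W_g(p_j)\ \text{ for } g<t-j,\qquad y_{j+1}\in W_{t-j}(p_j)\cup\{y_j\}.
\]
Since $p_0=p$, induction on $j$ gives $W_g(p_j)=W_g(p)$ for all $g\le t-j$. Thus at each visit the label of block $i$ either stays the same or becomes a word of $W(p)$. By the choice of $i$ it changes at least once. So its final value $z_i$ lies in $W(p)$.

Consequently $uz_1\cdots z_i$ leads to a marked state. At least one letter follows, and so $w\in\lang{\A^+}$.
\end{proof}

\subsection{The number of clusters}

There may be many more windows than states. The saving comes from the maximum in \eqref{eq:rec}, which the next lemma bounds by a quantity that does not depend on $y$.

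\begin{lemma}\label{lem:block}
Suppose that the $d$-ball of $p$ is a tree. For all $t$, $\kappa$ and $y$, the expected number of essential blocks with source $p$, label $y$ and $t$-key $\kappa$ is at most
\[
\rho\cdot\Pr\bigl[(W_1(p),\dots,W_t(p))=\kappa\bigr].
\]
\end{lemma}
\begin{proof}
Let $G$ be the event that all states of $\delta(p,y)$ are unmarked and $(W_1(p),\dots,W_{t-1}(p),W_t(p)\cup\{y\})=\kappa$. It depends only on the colours at depth $d$. So the block ending in a given $q\in\delta(p,y)$ is counted with probability $(1-\eta)^{d-1}\Pr[G]$.

Let $G_q$ be the event that $(W_1(p),\dots,W_t(p))=\kappa$ and $q$ is the only marked state of $\delta(p,y)$. Changing the colour of $q$ from $0$ to $t$ adds $y$ to $W_t(p)$ and changes no other set $W_g(p)$. This maps $G$ injectively into $G_q$, and hence $(\eta/K)\Pr[G]\le(1-\eta)\Pr[G_q]$. The block is therefore counted with probability at most $(K(1-\eta)^d/\eta)\Pr[G_q]\le\rho\Pr[G_q]$. The events $G_q$ are disjoint, so summing over $q$ proves the claim.
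\end{proof}

\begin{lemma}\label{lem:count}
W.o.p.\ there are at most $n\rho^\ell+n^{0.81}$ clusters.
\end{lemma}
\begin{proof}
For a prefix $\sigma$ of length $i$, let $N(\sigma)$ count the paths that start in a regular state and consist of $i$ essential blocks with the keys and labels listed in $\sigma$. Then $N(\emptyset)\le n$, and $N(\sigma)=\varphi(\sigma)$ if $i=\ell$.

Fix a path of length $id$ from a regular state, with $i<\ell$. Whether it is counted in $N(\sigma)$ depends on the colours at depth at most $id$ in the ball of that state. The blocks leaving its end depend on colours at depths $id+1,\dots,(i+1)d$. The ball is a tree, so these colours are independent of the former. Applying Lemma~\ref{lem:block} at the end of each such path gives
\[
\sum_\kappa\max_y\E N(\sigma,\kappa,y)\le\rho\,\E N(\sigma).
\]
Define $\bar\varphi$ by the recursion \eqref{eq:rec}, starting from $\bar\varphi(\sigma)=\E N(\sigma)$ at length $\ell$. By downward induction, $\bar\varphi(\sigma)\le\rho^{\ell-i}\,\E N(\sigma)$ at length $i$. In particular $\bar\varphi(\emptyset)\le n\rho^\ell$.

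It remains to compare $\varphi$ with $\bar\varphi$. A state lies in the balls of at most $n^{0.1}$ regular states, since these balls meet each other. The ball of a regular state has at most $n^{0.1}$ elements, since it meets the ball of each of them. So at most $n^{0.1}$ paths of length $KD$ start in a regular state, and changing one colour changes $N(\sigma)$ by at most $n^{0.2}$ for every $\sigma$ of length $\ell$.

By McDiarmid's inequality \cite{McD}, a function of $n$ independent variables with differences bounded by $\Delta$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/(n\Delta^2))$. Thus $N(\sigma)>\E N(\sigma)+n^{0.8}$ has probability at most $\exp(-2n^{0.2})$. By \eqref{eq:small} there are at most $n^{0.01}$ possible signatures. So w.o.p.\ this happens for none of them, and then \eqref{eq:rec} gives $\varphi(\emptyset)\le\bar\varphi(\emptyset)+n^{0.81}$.
\end{proof}

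\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $\B$ has the right language for every colouring. We turn it into an ordinary automaton. Its states are triples $(u,v,e)$, where $v$ is a node, $u$ is the word still to be read before arriving at $v$, and $e\in\{0,1\}$. We allow $|u|<D$ if $v$ is a cluster, and $|u|<H$ if $v\in X$.

There is an $a$-transition from $(au,v,e)$ to $(u,v,e)$. For every edge $v\to v'$ with label $au$, there is an $a$-transition from $(\epsilon,v,e)$ to $(u,v',e')$, where $\epsilon$ is the empty word and $e'=1$ iff the edge is accepting. The initial state is $(\epsilon,q_0,0)$. The accepting states are the $(\epsilon,v,1)$ for NBA, and the $(\epsilon,v,e)$ with $v\in X$ accepting for NFA.

By Lemma~\ref{lem:count}, \eqref{eq:gain} and \eqref{eq:small}, w.o.p.\ the number of states is at most
\[
2s^D\bigl(n\rho^\ell+n^{0.81}\bigr)+2s^H\bigl(n^{0.95}+3\bigr)\le 2n\,2^{-m}+O(n^{0.96}).
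\]
So any positive $\gamma<\min(c_1\log2,\,0.04)$ works. There are at most $n^{1.1}$ windows and $O(n^{0.01})$ possible labels. The clusters are computed by the recursion above, and the edges with a given label by reachability, so the running time is polynomial.
\end{proof}

\section{The Reduction Algorithm for Random Automata}\label{sec:alg}

To apply Theorem~\ref{thm:cluster}, we need a tree-like automaton and independent marks. The marks will come from transitions into universal states, and this is the only place where $r>1$ is needed.

\subsection{Random automata are tree-like}

\begin{lemma}\label{lem:treelike}
There is $c>0$ such that w.h.p.\ $\A_n$ is $c$-tree-like.
\end{lemma}
\begin{proof}
Put $\Lambda=\max(2,sr)$, and choose $c$ so that $(R+1)^3\Lambda^{2R}\le n^{0.01}$ for large $n$.

If the ball of $p$ is not a tree, then some transition leaving a state at distance less than $R$ lies outside a breadth-first tree from $p$. Together with the tree paths to its two ends, it forms a subgraph with $e\le2R$ transitions and $e$ states. The shape of this subgraph is determined by the depths of the two ends and of their last common ancestor. Each shape occurs in expectation at most $n^es^e(r/n)^e\le\Lambda^{2R}$ times. So the expected number of such $p$ is at most $n^{0.01}$.

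If the balls of $p$ and $p'$ meet, there are paths of length at most $R$ from $p$ and $p'$ that share only their last state. They have $e\le2R$ transitions and $e+1$ states, so the expected number of such pairs is at most $n^{1.01}$. The expected number of irregular states is thus at most $n^{0.01}+n^{0.91}$, and Markov's inequality applies.
\end{proof}

\subsection{Universal states}

\begin{definition}
A set $U$ of states is \emph{$k$-closed} if, for every $p\in U$, the set $\delta(p,x)$ meets $F$ whenever $|x|<k$, and meets $U$ whenever $|x|=k$.
\end{definition}

For $k\ge1$, all states of a $k$-closed set are accepting and universal, for NFA and for NBA. In the terminology of \cite{CM}, such a set gives Duplicator a strategy with lookahead $k$ in the fair simulation game against $\top$. Unions of $k$-closed sets are $k$-closed. The largest one is found by repeatedly deleting violating states, in time polynomial in $n$ and $s^k$.

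\begin{lemma}\label{lem:universal}
Let $r>1$. There are $c_2>0$ and $k=O(\log\log n)$ such that, in the binomial model, w.o.p.\ there is a $k$-closed set with at least $c_2n$ states.
\end{lemma}
\begin{proof}
Fix $1<\mu<r$, and put $t=\lceil\log^2n\rceil$ and $k=\lceil\log t/\log\mu\rceil+1$. Call $p$ \emph{strong} if its $k$-ball is a tree, every word shorter than $k$ leads from $p$ to some accepting state, and every word of length $k$ leads from $p$ to at least $t$ states.

We first show that the root of the Poisson tree is strong with probability at least a constant $u>0$. Given $Z_x=z$, consider the event that none of these $z$ nodes is accepting or that $Z_{xa}<\mu z$ for some $a$. By the Chernoff bound its probability is at most $(s+1)e^{-c'z}$, for a constant $c'>0$. Choose $z_0\ge1$ with
\[
\sum_{i\ge1}s^i(s+1)\exp(-c'z_0\mu^{i-1})\le1/2 .
\]
With positive probability the root is accepting and $Z_a\ge z_0$ for all letters $a$. Given this, a union bound over the words at which the event first occurs shows that, with probability at least $1/2$, it occurs at no nonempty word. Then $Z_x\ge\mu^{|x|-1}$ for all $x$, and the root is strong.

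Now take $t$ unopened starting points, after at most $n^{o(1)}$ earlier openings, and explore each to depth $k$. This opens at most $t(\log n)^k=n^{o(1)}$ states. By Lemma~\ref{lem:couple}, each exploration shows its starting point to be strong with conditional probability at least $u-o(1)$. Hence
\begin{equation}\label{eq:none}
\Pr[\text{none of the $t$ states is strong}]\le(1-u/2)^t=n^{-\omega(1)}.
\end{equation}

Fix $p$ and $x\in\Sigma^k$, and open all states at distance less than $k$ from $p$. If $p$ is strong, then $\delta(p,x)$ contains $t$ unopened states. By \eqref{eq:none} and a union bound over $p$ and $x$, w.o.p.\ the strong states form a $k$-closed set.

Finally, suppose that fewer than $un/4$ states are strong. Then, for large $n$, at least a fraction $(1-u/3)^t$ of all sets of $t$ states contain no strong state. By \eqref{eq:none} and Markov's inequality, this has probability at most $\bigl((1-u/2)/(1-u/3)\bigr)^t=n^{-\omega(1)}$.
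\end{proof}

\subsection{The algorithm}

Let $r>1$ and $r_1=(1+r)/2$. We use the standard two-round exposure of random graphs. Put $\beta=\lfloor rn\rfloor/n^2$ and $\beta_1=\lfloor r_1n\rfloor/n^2$, and define $\beta_2$ by $(1-\beta_1)(1-\beta_2)=1-\beta$. Then $n\beta_2\to r-r_1>0$. In the binomial model, $\delta$ is the union of independent sets $\delta_1,\delta_2$, where $\delta_i$ contains each transition independently with probability $\beta_i$. The algorithm works as follows.
\begin{enumerate}
\item[(1)] Sample $(\delta_1,\delta_2)$ from this distribution conditioned on $\delta_1\cup\delta_2=\delta$. This is done independently for each transition of the input.
\item[(2)] Compute the largest $k$-closed set $U$ with respect to $\delta_1$, with $k$ as in Lemma~\ref{lem:universal} for density $r_1$.
\item[(3)] Let $\A$ keep the transitions of $\delta_1$, and those of $\delta_2$ whose target is outside $U$. Let $\A^+$ extend $\A$ by $\top$ and by a transition $(p,a,\top)$ for each $(p,a,q)\in\delta_2$ with $q\in U$. Let $M$ be the set of states of $\A$ that receive such a transition for every letter.
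\item[(4)] Return the clustered automaton for $\A$, $M$ and $\A^+$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For all $s\ge2$, $r>1$ and $0<\alpha\le1$ there is $\gamma>0$ such that the following holds, for NFA and for NBA. The algorithm runs in polynomial time and always preserves the language. On input $\A_n$, w.h.p.\ it returns an automaton with at most $n^{1-\gamma}$ states.
\end{theorem}
\begin{proof}
The states of $U$ are universal in the input, and $\top$ is universal in $\A^+$. The two automata have the same runs up to the first transition into $U\cup\{\top\}$, and such transitions are available at the same states and letters. Hence they are equivalent. Step~(4) preserves the language by Lemmas~\ref{lem:complete} and~\ref{lem:sound}, which do not use the bound on the number of irregular states. All steps take polynomial time.

Let the input be binomial, and take $c$ from Lemma~\ref{lem:treelike}. By Lemma~\ref{lem:universal}, w.o.p.\ $|U|\ge c_2n$. Condition on $F$, on $\delta_1$, and on the transitions of $\delta_2$ with target outside $U$. This determines $U$ and $\A$, and reveals nothing about the transitions of $\delta_2$ into $U$. So the states belong to $M$ independently, each with probability
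\[
\eta=\bigl(1-(1-\beta_2)^{|U|}\bigr)^s .
\]
If $|U|\ge c_2n$, this is at least a constant $\eta_0>0$. We use these $c$ and $\eta_0$ in step~(4). If the input is $c$-tree-like, then so is $\A$.

By Theorem~\ref{thm:cluster}, the event that the input is $c$-tree-like and the output has more than $n^{1-\gamma}$ states therefore has probability $n^{-\omega(1)}$. The same holds after conditioning the input to be distributed as $\A_n$. Lemma~\ref{lem:treelike} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we work directly with $\A_n$.

\subsection{Isolated states}

A state $p$ is \emph{isolated} if $\delta(q_0,u_p)=\{p\}$ for some word $u_p$. Then $\lang p=\{w\mid u_pw\in\lang{\A_n}\}$, so every equivalent automaton must represent $\lang p$.

In the Poisson tree, let $Y_b$ be the number of words $x\in\Sigma^b$ with $Z_x=1$. Since $\Pr[Z_x=1]=(f^b)'(0)$ and $f'(\zeta)=r\zeta$, the chain rule gives
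\begin{equation}\label{eq:growth}
\E Y_b=s^b\prod_{i=0}^{b-1}f'(f^i(0)),\qquad\text{and hence}\qquad(\E Y_b)^{1/b}\to sr\zeta .
\end{equation}

\begin{lemma}\label{lem:isolated}
Suppose that $\E Y_b>1$ for some $b$, and let $0<\lambda<1$. There is an exploration that opens at most $n^{\lambda+o(1)}$ states and, with probability bounded away from zero, finds $\lceil n^\lambda\rceil$ unopened isolated states $p$ together with their words $u_p$.
\end{lemma}
\begin{proof}
Maintain a pool of unopened isolated states, initially $\{q_0\}$. In each round, remove one state $p$ and explore from it to depth $b$. If there is no fault, add every $q$ such that $\delta(p,x)=\{q\}$ for some $x\in\Sigma^b$. These states are new, unopened and isolated.

During $O(n^\lambda)$ rounds, Lemma~\ref{lem:couple} shows that the conditional law of the number of added states is within $o(1)$ of the law of $Y_b$. As $Y_b\le s^b$, for large $n$ this number dominates a fixed random variable with mean greater than $1$. So the size of the pool dominates a random walk with positive drift. With probability bounded away from zero, this walk stays positive and reaches $\lceil n^\lambda\rceil$ within $O(n^\lambda)$ rounds.
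\end{proof}

We also need to know that unopened states are often live. We use the theorem of Karp \cite{Karp} and \L uczak \cite{Luczak}: for constant $a>1$, a uniformly random digraph with $n$ vertices and at least $an$ arcs w.h.p.\ has a strongly connected component with $\Omega(n)$ vertices.

\begin{lemma}\label{lem:live}
Let $sr>1$. Condition on an exploration that has opened $o(n/\log n)$ states, and let $V$ be the set of unopened states. Let $V_0\subseteq V$ contain the states without outgoing transitions, and let $V_1\subseteq V$ contain those that accept a nonempty word by a run inside $V$. Each $V_i$ is uniformly distributed among the subsets of $V$ of its size. W.h.p.\ both have at least $c_3n$ elements, for a constant $c_3>0$.
\end{lemma}
\begin{proof}
The conditional law of $F\cap V$ and of the transitions leaving $V$ is invariant under permutations of $V$. This gives uniformity. A given state of $V$ lies in $V_0$ with probability $e^{-sr}+o(1)$, and two given states do so with probability $e^{-2sr}+o(1)$. Chebyshev's inequality gives the bound for $V_0$.

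Ignoring letters, loops and repetitions, the transitions inside $V$ form a digraph that is uniform given its number of arcs. W.h.p.\ this number is $(sr-o(1))n$, so there is a strongly connected component of linear size. The set $F\cap V$ is independent of the digraph and w.h.p.\ meets this component. Then the whole component lies in $V_1$.
\end{proof}

\subsection{Densities up to one and slightly above}

If many isolated states share one state of an equivalent automaton, then each of them must accept the words chosen for all the others. These words branch off from each other many times. Near density one, every such branch is unlikely to survive.

\begin{theorem}\label{thm:lower}
For all $s\ge2$ and $\varepsilon>0$ there is $r_\varepsilon>1$ such that, for $1/s<r<r_\varepsilon$ and $0<\alpha\le1$, and for NFA and NBA,
\[
\liminf_{n\to\infty}\ \Pr\bigl[\nsc(\A_n)\ge n^{1-\varepsilon}\bigr]>0 .
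\]
\end{theorem}
\begin{proof}
It suffices to prove the bound $n^{1-5\varepsilon}$ for $0<\varepsilon<1/5$.

\emph{Parameters.} We need positive integers $b$ and $g$ such that
\begin{equation}\label{eq:par}
\E Y_b>1,\qquad \theta:=\Pr[Y_b\ge1]>s^{-\varepsilon b/4},\qquad \nu:=\frac{s^b(1-f^g(0))}{\theta}<s^{-2b/\varepsilon}.
\end{equation}
Let $1/s<r\le1$, so that $\zeta=1$. By \eqref{eq:growth}, $\E Y_{b_0}>1$ for some $b_0$. The words along which $Z$ equals $1$ at all multiples of $b_0$ then form a supercritical Galton--Watson process. So for all multiples $b$ of $b_0$ we have $\E Y_b>1$, and $\theta$ is at least the survival probability of this process. A large multiple satisfies the second inequality. Since $f^g(0)\to1$, a large $g$ satisfies the third.

For fixed $b$ and $g$, the quantities in \eqref{eq:par} are continuous in $r$. Thus the choice made for $r=1$ also works on some interval $[1,r_\varepsilon)$.

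\emph{Choosing words.} Apply Lemma~\ref{lem:isolated} with $\lambda=1-2\varepsilon$, and condition on a successful outcome, with set $P$ of isolated states. We show that the bound then holds w.h.p.

Put $h=\lceil3\log n/(b\log s)\rceil$. From every $p\in P$ we explore for $h+g$ rounds. A round explores from the current node to depth $b$. If no word of length $b$ leads to exactly one node, the exploration gives up. Otherwise it chooses such a word $x$ uniformly at random and explores $g$ further levels below the nodes reached by all other words of length $b$. The node reached by $x$, which is still unopened, becomes the current node.

Couple these explorations with independent Poisson trees. Let $P'$ be the set of $p\in P$ for which the exploration of the tree completes all rounds, and let $y_p$ be the concatenation of the chosen words. Each $p$ lies in $P'$ independently, with probability $\theta^{h+g}=\Omega(n^{-3\varepsilon/4})$.

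Each exploration opens $n^{o(1)}$ states, so by Lemma~\ref{lem:couple} it has a fault with probability at most $n^{-2\varepsilon+o(1)}$. By the Chernoff bound and Markov's inequality, w.h.p.\ at least $n^{1-3\varepsilon}$ states of $P'$ have no fault. Their explorations end in distinct unopened states. By Lemma~\ref{lem:live}, w.h.p.\ $\Omega(n^{1-3\varepsilon})$ of them end in a live state. Call the corresponding $p$ \emph{good}. A good state $p$ accepts some word $v_p$ with prefix $y_p$.

\emph{Compatible sets are small.} This step concerns only the Poisson trees. Given $P'$, all rounds of its members are independent. Each chosen word is uniform in $\Sigma^b$, since the law of the tree is invariant under permuting the letters at each level. As $s^{bh}\ge n^3$, w.h.p.\ any two of the words $y_p$ differ within the first $h$ rounds. Condition on such words.

The rounds remain independent, and each is conditioned on an event of probability $\theta s^{-b}$. Consider a round with chosen word $x$, and a fixed word of length $b+g$ that does not start with $x$. Whether this word can be read from the current node is determined within the round. Without conditioning its probability is at most $1-f^g(0)$, so now it is at most $\nu$.

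Call $S\subseteq P'$ \emph{compatible} if the following holds for all distinct $p,p'\in S$. In the first round in which $y_p$ and $y_{p'}$ differ, the next $b+g$ letters of $y_{p'}$ can be read from the current node in the tree of $p$. Fix $S$ of size $t=\lceil n^\varepsilon\rceil$, and let $k_p$ be the number of different rounds of $p$ that occur in this condition.

The words $y_p$, $p\in S$, are the leaves of a prefix tree of degree at most $s^b$, with $k_p$ branching nodes above $y_p$. Kraft's inequality gives $\sum_{p\in S}s^{-bk_p}\le1$. By convexity, $\sum_{p\in S}k_p\ge t\log t/(b\log s)$. Keeping one requirement in each of these rounds, we obtain from \eqref{eq:par}
\[
\Pr[S\text{ is compatible}]\le\nu^{\,t\log t/(b\log s)}\le n^{-2t}.
\]
There are at most $n^t$ sets $S$. Hence w.h.p.\ no set of size $t$ is compatible.

\emph{Counting states.} Let $\B$ be equivalent to $\A_n$. For each good $p$, fix an accepting run of $\B$ on $u_pv_p$, and assign to $p$ the state reached after $u_p$. If $p$ and $p'$ are assigned the same state, then $\B$ accepts $u_pv_{p'}$, and so $v_{p'}\in\lang p$. The rounds on which $y_p$ and $y_{p'}$ agree lead from $p$ to a single state. So the next $b+g$ letters of $y_{p'}$ can be read from that state. As the exploration from $p$ had no fault, they can also be read in the tree.

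Thus the good states assigned to one state of $\B$ form a compatible set, and there are fewer than $t$ of them. It follows that $\B$ has $\Omega(n^{1-4\varepsilon})$ states, which exceeds $n^{1-5\varepsilon}$ for large $n$.
\end{proof}

\subsection{The benchmark densities}

\begin{theorem}\label{thm:sqrt}
Let $s=2$, $1<r\le1.7$, $0<\alpha\le1$ and $0<\varepsilon<1/2$. For NFA and NBA,
\[
\liminf_{n\to\infty}\ \Pr\bigl[\nsc(\A_n)\ge n^{1/2-\varepsilon}\bigr]>0 .
\]
\end{theorem}
\begin{proof}
In this range $2re^{1/2-r}\ge3.4\,e^{-1.2}>1$, that is, $f(1/(2r))>1/(2r)$. On $[0,1)$ we have $f(z)>z$ iff $z<\zeta$, so $2r\zeta>1$. By \eqref{eq:growth}, Lemma~\ref{lem:isolated} applies with $\lambda=1-\varepsilon$. Condition on a successful outcome, with set $P$ and words $u_p$.

Fix a language $L$. If $\lang{\A_n}=L$, then $L$ prescribes which states of $P$ are live. So, in the notation of Lemma~\ref{lem:live}, either a prescribed half of $P$ avoids $V_0$, or a prescribed half avoids $V_1$. By that lemma,
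\[
\Pr\bigl[\lang{\A_n}=L\ \text{ and }\ |V_0|,|V_1|\ge c_3n\bigr]\le(1-c_3)^{|P|/2}=\exp\bigl(-\Omega(n^{1-\varepsilon})\bigr).
\]
Automata with at most $n^{1/2-\varepsilon}$ states accept only $2^{O(n^{1-2\varepsilon})}$ languages. A union bound over these languages proves the theorem.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Among the densities $r>1/s$, a Tabakov--Vardi automaton can w.h.p.\ be reduced to $n^{1-\Omega(1)}$ states exactly when $r>1$, and then this can be done in randomized polynomial time. At $s=2$ and $r=1.4$, the optimal number of states lies between $n^{1/2-\varepsilon}$ and $n^{1-\gamma}$ with probability bounded away from zero. The constant ratio observed in \cite{CM} is therefore not an asymptotic limit of state reduction.

Several questions remain. We do not know the optimal exponent at density $1.4$. We have not shown that quotienting, pruning and saturation must leave linearly many states there, although the experiments suggest it. Finally, our exponent is small mainly because keys are sets of words that must match exactly. A more tolerant matching rule would be needed before clustering could help on automata of practical size.

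\end{document}
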